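# Federated Clustering in High Dimensions: Optimal Accuracy from Partial Client Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated matrix factorization algorithms let only a random subset of the clients report in each round. This is usually regarded as a saving in bandwidth that is paid for in accuracy. In this paper, we ask whether it can instead improve accuracy. We consider the FedMAvg algorithm of Wang and Chang for clustering a symmetric two-component Gaussian mixture whose dimension is at least proportional to the sample size. Suppose that a fraction $q<1$ of the clients reports. We prove that, from any data-independent initial point and in logarithmically many rounds, FedMAvg attains the minimax error exponent of a dataset $q$ times as large. In particular, it reaches the sharp threshold for exact recovery as $q$ approaches one. At $q=1$, by contrast, it can remain at chance level polynomially far above that threshold, as can the gradient sharing algorithm FedMGS. We also show that logarithmically many local updates per round suffice, and that this number is necessary up to a doubly logarithmic factor.

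## I. Introduction

Matrix factorization (MF) provides a common formulation for many clustering methods. One approximates the data $X\in\mathbb R^{M\times N}$ by a product $WH$, where $W$ holds the centroids and $H$ the cluster assignments. When the columns of $X$ are spread over $P$ clients, $W$ is shared and $H$ is private.

Wang and Chang [1] proposed two algorithms for this setting. In FedMAvg, the clients update both factors locally and the server averages the centroids of $m$ sampled clients, a scheme called partial client communication (PCC). In FedMGS, the server keeps the latest statistics of every client and refreshes $m$ of them per round. Their convergence bounds only worsen as $m$ decreases. Yet in [1, Table I], FedMAvg is more accurate with $m=10$ than with $m=P=100$ on two of the four datasets. This raises a question: *can hearing from fewer clients provably produce a better clustering?*

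We show that it can, by a very large margin. In high dimensions, a sample that has contributed to a centroid is so strongly attracted to it that its label cannot change. PCC removes this attraction for the clients that were just left out.

### A. Related Works

Consider two Gaussian clusters with centers $\pm\theta$ and unit noise, and let $\Delta=\|\theta\|$. Ndaoud [2] determined the minimax clustering error and the exact recovery threshold. For $M\gtrsim N$, vanishing error is possible if and only if $\Delta^2\gg\sqrt{M/N}$. Methods known to work in this range use a semidefinite program [3] or an eigenvector of the Gram matrix with its diagonal deleted [2], [4].

Less is known about plain alternating minimization, that is, Lloyd's algorithm. Lu and Zhou [5] require $\Delta^2\gtrsim1+M/N$ and an informative start, or $\Delta^2\gtrsim\sqrt M$ for random starts. The analysis in [6] draws fresh samples in every round, and that of randomly initialized EM in [7] assumes $N\gg M$. Lederman et al. [8] showed that in high dimensions nearly every partition can be a fixed point of Lloyd's algorithm, and identified self-attraction as the cause. They also showed that Hartigan's algorithm avoids this failure, under a condition that requires $\Delta^2\gtrsim\sqrt{MN}$.

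In our model FedMAvg is a form of mini-batch K-means [9]. The convergence of that method toward local optima was studied in [10]. One-shot federated clustering was analyzed in [11] under separation conditions that let the clients cluster locally. To our knowledge, no Lloyd-type iteration has been shown to reach the limits of [2] without an informative start.

### B. Contributions

1. We prove that FedMAvg with PCC has vanishing error whenever $\Delta^2\gg\sqrt{M/N}$, with no logarithmic loss. This improves the random-start condition of [5] on $\Delta^2$ by a factor of order $\sqrt N$. When the clients are sampled without replacement, the error exponent and the exact recovery threshold are optimal up to the factor $m/P$, which may be any constant below one (Theorem 1 and Corollary 1).

2. We prove that many local updates are also necessary. With a bounded number of small local steps, as under the diminishing rule of [1], FedMAvg can need polynomially many rounds (Theorem 2).

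For comparison, we adapt the freezing argument of [8] to full participation and to FedMGS (Proposition 1).

The main difficulty is that the initial correlation with the truth can be of order $N^{-1/2}$, while the data are reused through a discontinuous update. We use Gaussian conditioning [12], [13], in a form close to the one in [14]. Instead of estimating the resulting memory coefficients, we work uniformly over all their values through a Vapnik–Chervonenkis (VC) bound for threshold networks [15]. Our comparison with a signal-free recursion is related to the random-sign sequences of [7], [16]. The last stage of the proof adapts the error recursions of [2], [5].

**Synopsis:** Section II describes the model. Sections III and IV treat FedMAvg and FedMGS, and Section V concludes. The proofs are in the appendices.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\odot$ is the entrywise product, and $\mathbf 1_{\mathcal J}$ is the indicator vector of a set $\mathcal J$. We write $\varphi$ for the standard normal density and set $\operatorname{sign}(0)=1$. Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one. The constants $c,C>0$ may change from line to line and do not depend on $N$.

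## II. Federated MF and the Two-Cluster Model

### A. Problem Model

The columns of $X$ are
$$x_j=z_j\theta+\varepsilon_j,\qquad j=1,\dots,N,$$
where the $\varepsilon_j\sim\mathcal N(0,I_M)$ are independent. Client $p$ owns a block $X_p$ of $N/P$ columns. The label vector $z\in\{\pm1\}^N$ is fixed and arbitrary. Thus the clusters may be unbalanced, and every client may hold only one of them.

K-means with centroids $\pm w$ is the MF problem
$$\min_{w\in\mathbb R^M,\ h\in\{\pm1\}^N}\ \frac1P\sum_{p=1}^PF_p(w,h_p),\qquad F_p(w,h_p)=\frac PN\|X_p-wh_p^\top\|_F^2.\tag{1}$$
We measure accuracy by
$$\operatorname{err}(h)=\frac1N\min_{\sigma=\pm1}\big|\{j:h_j\ne\sigma z_j\}\big|.$$

### B. Statistical Limits

Define
$$r^2(k)=\frac{\Delta^4}{\Delta^2+M/k},\qquad \bar\Delta^2=\Big(1+\sqrt{1+\tfrac{2M}{N\log N}}\Big)\log N,$$
so that $r^2(N)=2\log N$ at $\Delta=\bar\Delta$. Theorems 2, 6 and 8 of [2] give the following facts about the minimax expected error over all $z$ and all centers of norm at least $\Delta$.

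- It tends to zero if and only if $r(N)\to\infty$.
- In that case it is at least $\exp(-(1+o(1))r^2(N)/2)$.
- It is not $o(1/N)$ if $\Delta\le(1-\epsilon)\bar\Delta$ for a fixed $\epsilon>0$.

These facts serve only as benchmarks. Our guarantees hold w.h.p. rather than in expectation.

## III. Federated Clustering by Model Averaging

### A. FedMAvg Algorithm

We apply [1, Algorithm 1] to problem (1). Given $w^s$, a projected gradient step in $h_p$, with step size the reciprocal of the Lipschitz constant, returns $h_p^s=\operatorname{sign}(X_p^\top w^s)$. Further such steps change nothing.

The client then takes $Q_2$ gradient steps in $w$ with step size $\eta/2$, where $\eta\in(0,1]$ is fixed. Since $\nabla_wF_p=2(w-\frac PNX_ph_p)$, the result is
$$\rho w^s+(1-\rho)\tfrac PNX_ph_p^s,\qquad \rho=(1-\eta)^{Q_2}.$$

The server averages the results of $m$ clients drawn uniformly and independently of the past. They may be drawn with replacement, as in [1], or without. Let $\kappa_j^s$ be the number of times the owner of sample $j$ is drawn in round $s$, and put $q=m/P$ and $n=qN$. Then FedMAvg reads
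$$h^s=\operatorname{sign}(X^\top w^s),\qquad \psi^s=\kappa^s\odot h^s,\qquad w^{s+1}=\rho w^s+\frac{1-\rho}nX\psi^s.\tag{2}$$
The effective sample size of a round is $N_e=qN$ without replacement and $N_e=qN/(1+q)$ with replacement.

### B. Accuracy Analysis of FedMAvg

**Assumption 1.** $M/N$ is bounded away from zero, and $1\le\Delta^2\le M$.

**Assumption 2.** $P\ge\log^2N$, and $q$ is bounded away from zero and one.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $r(N)\to\infty$. Suppose that $\rho\le M^{-2}$, which holds if $Q_2\ge2\eta^{-1}\log M$. Let $w^0$ be any unit vector independent of the data and the sampling, and let $S=\lceil2\log N/\log(1/q)\rceil$. Then, w.h.p.,*
$$\operatorname{err}(h^S)\le\exp\Big(-(1-o(1))\frac{r^2(N_e)}2\Big).$$

**Proof:** See Appendix A.

The exponent is the minimax exponent for $N_e$ samples. Splitting the data into a fresh batch for each round would divide the sample size by the number of rounds. Theorem 1 has no such loss, although every sample is used about $qS$ times.

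**Corollary 1.** *In the setting of Theorem 1, sample without replacement. Then the error exponent is at least $q$ times the minimax exponent. If $\Delta^2\ge(1+\epsilon)\bar\Delta^2$ and $q\in(\frac1{1+\epsilon},1)$, with $\epsilon$ and $q$ fixed, then $h^S=\pm z$ w.h.p.*

**Proof:** We have $r^2(qN)\ge q\,r^2(N)$. Since $r^2(N)/\Delta^2$ increases with $\Delta$, the condition on $\Delta$ gives $r^2(N)\ge2(1+\epsilon)\log N$. The bound of Theorem 1 is then below $1/N$. ∎

We next turn to the local updates. A client that is left out still influences $w^s$ through the memory term in (2), so this memory must fade quickly.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $r(N)\ge1$ and $\Gamma=M/(N\Delta^2)\to\infty$. Let $\eta<1$, and let $w^0$ be uniform on the unit sphere. Use any deterministic schedule $1\le Q_2^s\le\bar Q$, and put*
$$\gamma=\min\Big\{1,\ \frac{q}{2\bar Q\log(1/(1-\eta))}\Big\}.$$
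*If $S=o(\Gamma^\gamma)$, then w.h.p. $\operatorname{err}(h^s)\ge q/4$ for all $s\le S$.*

**Proof:** See Appendix C.

Suppose that $M\ge N^{1+c}$ and $\Delta\asymp\bar\Delta$, so that $\log\Gamma\asymp\log M$. Success within $O(\log N)$ rounds then requires $\bar Q\gtrsim\log M/\log\log N$, which nearly matches Theorem 1. The diminishing rule $Q_2^s=\lfloor\hat Q/s\rfloor+1$ of [1], with $\hat Q$ fixed, needs $M^{\Omega(1)}$ rounds.

## IV. Federated Clustering by Gradient Sharing

### A. FedMGS Algorithm

In [1, Algorithm 2], the sampled clients set $h_p^s=\operatorname{sign}(X_p^\top w^s)$ and the others keep their labels. The server retains the statistics of all clients, so its $Q_2$ gradient steps give
$$w^{s+1}=\rho w^s+\frac{1-\rho}NXh^s.\tag{3}$$
When every client reports in every round, (3) is also FedMAvg with full participation.

### B. Accuracy Analysis of FedMGS

**Proposition 1.** *Let $N\log N=o(M)$ and $\Delta^2=o(M/N^{2/3})$. Let $w^0$ be uniform on the unit sphere, and let the initial labels be independent fair signs. For any $Q_2\ge1$ and any data-independent choice of reporting clients, w.h.p. the labels in (3) never change after the first round, and their error is $1/2-o(1)$.*

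**Proof:** See Appendix D.

For example, let $M=N^2$. FedMAvg with PCC recovers every label once $\Delta^2\ge C\sqrt{N\log N}$. Full participation and FedMGS stay at chance level for all $\Delta^2=o(N^{4/3})$.

**Remark 1.** These results do not conflict with [1]. The theorems there concern stationarity over convex constraint sets, and the experiments use soft assignments with an increasing penalty. Our results concern hard assignments. For these, the stored statistics that protect FedMGS from sampling noise also preserve the self-attraction of every sample.

## V. Conclusion

We have shown that leaving out any fixed fraction of the clients can take model averaging from chance level to nearly optimal accuracy. It requires enough local updates for the server to forget the clients left out, and it does not occur under gradient sharing. The analysis is asymptotic and covers two antipodal Gaussian clusters with equal client sizes. Free centroids, more clusters and the orthogonal nonnegative MF model of [1] remain open.

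## Appendix A: Proof of Theorem 1

We condition on $w^0$, and all estimates are uniform in it. For fixed labels and multiplicities, $x_j^\top w^s$ is a nonzero polynomial in the data, so ties have probability zero. Replacing $x_j$ by $z_jx_j$ therefore leaves $w^s$ unchanged and multiplies $h_j^s$ by $z_j$. Hence we may take $z=\mathbf 1$.

Rotate $\theta$ onto the first axis and write
$$x_j=(a_j,\xi_j),\qquad w^s=(u_s,v^s),\qquad \Xi=[\xi_1,\dots,\xi_N].$$
The $a_j\sim\mathcal N(\Delta,1)$ are independent of the standard Gaussian matrix $\Xi$. Let $D$ have zero diagonal and entries $D_{ij}=x_i^\top x_j-\Delta^2$ for $i\ne j$.

Put $\lambda=\Delta^2\sqrt{N/M}$. Since $r^{-2}(N)=\Delta^{-2}+\lambda^{-2}$, both $\Delta$ and $\lambda$ diverge. Define
$$\ell=\min\{\lambda,\log N\}^{1/5},\qquad T=\lceil\log N/\log\ell\rceil,\qquad \epsilon_N=\log^{-1/4}N.$$
Then $\ell,T\to\infty$, $T=o(\log N)$ and $\ell2^T=N^{o(1)}$. The lemmas below are proved in Appendix B.

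**Lemma 1.** *Under Assumptions 1 and 2, with $\chi=C/r(N)$, we have w.h.p.*
$$\begin{gathered}M/2\le\|x_j\|^2\le9M\ \ \forall j,\qquad \|a-\Delta\mathbf 1\|\le2\sqrt N,\\ \|\Xi^\top\Xi-(M-1)I\|\le C\sqrt{MN},\qquad \|D\|\le\chi n\Delta^2.\end{gathered}\tag{4}$$
*For each round $s$, and each set $\mathcal J$ determined by the data and $\kappa^0,\dots,\kappa^{s-1}$, the following hold with probability $1-o(1/\log N)$:*
$$\max_j\kappa_j^s\le\log N,\qquad \big|N_e\|\kappa^s\|^2/n^2-1\big|\le\epsilon_N,\tag{5}$$
$$\Big|\frac1n\sum_{j\in\mathcal J}\kappa_j^s-\frac{|\mathcal J|}N\Big|\le\epsilon_N.\tag{6}$$

We use (6) for at most two sets per round, so w.h.p. all these estimates hold for all $s\le S$. In particular, $\|\psi^s\|\le C\sqrt N$. As $\|\psi^s\|_1=n$, both $X\psi^s/n$ and $w^s$ have norm at most $3\sqrt M$. Therefore
$$w^{s+1}=X\psi^s/n+\pi^s,\qquad \|\pi^s\|\le6M^{-3/2}.\tag{7}$$

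**Reduction to a Scalar Recursion:** Apply Gram–Schmidt to $v^0,v^1,\dots$ to obtain orthonormal vectors $o_0,o_1,\dots$ with
$$v^s=\sum_{i\le s}\beta_{si}o_i,\qquad \beta_s:=\beta_{ss}\ge0.$$
If $\beta_s=0$, choose $o_s$ by any fixed rule.

**Lemma 2.** *On an extended probability space there are independent vectors $g^0,\dots,g^T\sim\mathcal N(0,I_N)$, independent of $a$ and the sampling, and random scalars $b_{si}$, such that*
$$\Xi^\top v^s=\sum_{i\le s}\beta_{si}g^i+\sum_{i<s}b_{si}\psi^i,\qquad s\le T.$$
*Moreover, w.h.p. $c\sqrt{M/N}\le\beta_s\le C\sqrt{M/N}$ for $1\le s\le T$.*

Now regard $\vartheta=\{u_t,\beta_{ti},b_{ti}\}$ as a free deterministic parameter, and define
$$f_j^t(\vartheta)=\sum_{i\le t}\beta_{ti}g_j^i+\sum_{i<t}b_{ti}\kappa_j^ih_j^i(\vartheta),\qquad h_j^t(\vartheta)=\operatorname{sign}\big(u_ta_j+f_j^t(\vartheta)\big).\tag{8}$$
At the random parameter $\hat\vartheta$ generated by the algorithm, these equal $\xi_j^\top v^t$ and $h_j^t$. In the next two lemmas, probabilities and expectations are conditional on the whole sampling sequence, and $L\ge1$ is a constant.

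**Lemma 3.** *Suppose that (5) holds. Let $U_j(\vartheta)$ be either $a_jh_j^s(\vartheta)/\Delta$ or the indicator of $\{|f_j^s(\vartheta)|\le L\beta_s\}$. Then*
$$\mathbb E\sup_\vartheta\Big|\frac1n\sum_j\kappa_j^s\big(U_j(\vartheta)-\mathbb EU_j(\vartheta)\big)\Big|\le\frac{C(s+1)^{3/2}}{\sqrt N}.$$

**Lemma 4.** *Fix $\vartheta$ with $\beta_0,\dots,\beta_s>0$. Put $y_t=\Delta|u_t|/\beta_t$ and $p_L=\mathbb P(|\mathcal N(0,1)|>L)$. Then*
$$\operatorname{sign}(u_s)\frac{\mathbb E[a_jh_j^s(\vartheta)]}\Delta\ge\varphi(2L+1)\min\{y_s,1\}\Big(\mathbb P\big(|f_j^s(\vartheta)|\le L\beta_s\big)-p_L\Big)-6\sum_{t<s}y_t.$$

By Markov's inequality, with probability $1-O(1/\ell)$ both suprema in Lemma 3 are at most $\ell2^{s-1}/\sqrt N$ for all $s\le T$. On this event we may pass between weighted sample averages and expectations at $\hat\vartheta$.

**Escape from Chance Level:** We show that, for a constant $c_2\in(0,1/4)$, w.h.p.
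$$\operatorname{err}(h^\tau)\le1/2-c_2\quad\text{for some }\tau\le T.\tag{9}$$
If $v^0=0$, then $h^0=\pm\operatorname{sign}(a)$ and (9) holds with $\tau=0$. So assume $\beta_0>0$.

Let $1\le s\le T$. At least $(1-q)N$ samples have $\kappa_j^{s-1}=0$. For these, (7) gives
$$\xi_j^\top v^s=\frac1n\big[(\Xi^\top\Xi-(M-1)I)\psi^{s-1}\big]_j+O(1/M).$$
By (4), the squares of these numbers sum to at most $CM$, which is $O(N\beta_s^2)$ by Lemma 2. For a large constant $L$, at least $(1-q)N/2$ samples therefore satisfy $|\xi_j^\top v^s|\le L\beta_s$. Enlarge $L$ so that $p_L\le(1-q)/8$.

This set of samples is determined before $\kappa^s$ is drawn. By (6) and Lemma 3,
$$\frac1n\sum_j\kappa_j^s\,\mathbb P\big(|f_j^s(\vartheta)|\le L\beta_s\big)\Big|_{\vartheta=\hat\vartheta}\ge\frac{1-q}2-o(1).$$
The same holds for $s=0$, where each probability equals $1-p_L$.

Put $\mu_s=|u_s|/\Delta$ and $c_1=\varphi(2L+1)(1-q)/4$. Averaging Lemma 4 over $j$, and using Lemma 3 and (7), we obtain
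$$\mu_{s+1}\ge c_1\min\{y_s,1\}-6\sum_{t<s}y_t-\frac{\ell2^s}{\sqrt N},\qquad 0\le s\le T.\tag{10}$$
Lemma 2 also gives
$$y_s\ge c\lambda\mu_s\ge c\ell^5\mu_s,\qquad 1\le s\le T.\tag{11}$$

Let $\epsilon_0=c_1/48$, and suppose that $y_0<\epsilon_0$. We claim that w.h.p.
$$\mu_1\ge c\ell^{-2}\max\{y_0,N^{-1/2}\}.\tag{12}$$
If $y_0\ge2\ell/(c_1\sqrt N)$, this follows from (10). Otherwise, the variables $a_jh_j^0/\Delta$ are i.i.d. with mean $O(y_0)=o(1)$, second moment at least one, and bounded third absolute moment. By (5) and the Berry–Esseen theorem, their weighted average has absolute value at most $2/(\ell\sqrt N)$ with probability $O(1/\ell+\log N/\sqrt N)$. Hence $\mu_1\ge1/(\ell\sqrt N)$ w.h.p., which gives (12).

By (11) and (12), the inequality
$$y_t\ge\ell^2\max\{y_{t-1},N^{-1/2}\}\tag{13}$$
holds for $t=1$. Suppose that it holds for $1\le t\le s$, where $s\le T$, and that $y_{s-1}<\epsilon_0$. Then $y_s\ge\ell^{2s}/\sqrt N$, and for large $N$,
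$$6\sum_{t<s}y_t\le12y_{s-1}\le\frac{c_1}4\min\{y_s,1\},\qquad \frac{\ell2^s}{\sqrt N}\le\frac{c_1}4\min\{y_s,1\}.$$
Thus (10) yields $\mu_{s+1}\ge\frac{c_1}2\min\{y_s,1\}$. If $y_s<\epsilon_0$, then $s<T$ because $\ell^{2T}\ge N^2$, and (11) gives (13) for $t=s+1$.

Consequently, the first $\tau$ with $y_\tau\ge\epsilon_0$ satisfies $\tau\le T$ and $\mu_{\tau+1}\ge c_1\epsilon_0/2$. If $y_0\ge\epsilon_0$, the same conclusion holds with $\tau=0$, directly from (10).

By (4) and (7), $|\mathbf 1^\top\psi^\tau|/n\ge\mu_{\tau+1}-O(1/\Delta)$. Applying (6) to the samples with the minority label proves (9).

**Contraction of the Error:** Let $\sigma$ be the majority label in round $s$, and let $\mathcal E_s$ be the set of samples with the other label. Put
$$e_s=\frac{|\mathcal E_s|}N=\operatorname{err}(h^s),\qquad \hat e_s=\frac1n\sum_{j\in\mathcal E_s}\kappa_j^s.$$
By (7),
$$\sigma n\,x_j^\top w^{s+1}=\sigma\psi_j^s\|x_j\|^2+Z_j+O(1),\qquad Z_j=\sigma\sum_{i\ne j}\psi_i^sx_i^\top x_j.\tag{14}$$
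The number of indices for which (14) is nonpositive is at least $Ne_{s+1}$. The first term is negative only if $j\in\mathcal E_s$ and $\kappa_j^s\ge1$, which leaves at most $n\hat e_s$ indices. For the second term,
$$Z_j=\Delta^2\big(n(1-2\hat e_s)-\sigma\psi_j^s\big)+\sigma[D\psi^s]_j.$$

Suppose that $e_s\le1/2-c_2$. By (5) and (6), $Z_j+O(1)$ is positive unless $|[D\psi^s]_j|\ge c_2n\Delta^2$. By (4), this happens for $O(\chi^2N)$ indices. Hence
$$e_{s+1}\le qe_s+\epsilon_N+C\chi^2.$$
For large $N$ this preserves the hypothesis $e_s\le1/2-c_2$. Iterating from (9), we find a deterministic $\delta\to0$, with $\delta\ge\sqrt\chi$, such that w.h.p. $\hat e_s\le\delta/8$ for $2T\le s<S$.

**Derivation of the Exponent:** Let $\Omega_j^s=\sum_{i\ne j}\kappa_i^sx_i^\top x_j$. For $2T\le s<S$,
$$Z_j\ge\Omega_j^s-\frac{\delta n\Delta^2}4-2\big[D(\kappa^s\odot\mathbf 1_{\mathcal E_s})\big]_j.$$
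Note that $\delta n\Delta^2\to\infty$, since $\chi\ge C/\Delta$. If $\Omega_j^s>\delta n\Delta^2$, then $Z_j+O(1)\le0$ forces the bracket to be at least $\delta n\Delta^2/4$. By (4), at most $16\chi\sum_{i\in\mathcal E_s}(\kappa_i^s)^2$ indices have this property.

Let $V_s$ be the number of $j$ with $\Omega_j^s\le\delta n\Delta^2$ when (5) holds in round $s$, and let $V_s=0$ otherwise. We have shown that, w.h.p.,
$$Ne_{s+1}\le\sum_{i\in\mathcal E_s}\big(\kappa_i^s+16\chi(\kappa_i^s)^2\big)+V_s,\qquad 2T\le s<S.\tag{15}$$

**Lemma 5.** *With $R=r^2(N_e)$, we have $\mathbb EV_s\le N\exp(-(1-o(1))R/2)$, uniformly in $s$.*

Let $\mathcal G_s$ be the event that (15) holds in rounds $2T,\dots,s-1$. Both $\mathcal G_s$ and $\mathcal E_s$ are determined before $\kappa^s$ is drawn. Since $\mathbb E\kappa_i^s=q$ and $\mathbb E(\kappa_i^s)^2\le2$,
$$\mathbb E[e_{s+1};\mathcal G_{s+1}]\le(q+32\chi)\,\mathbb E[e_s;\mathcal G_s]+\mathbb EV_s/N.$$
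Iteration gives $\mathbb E[e_S;\mathcal G_S]\le N^{-2+o(1)}+B$, where $B=\exp(-(1-o(1))R/2)$. A positive $e_S$ is at least $1/N$, so Markov's inequality yields
$$\mathbb P\big(e_S>e^{\sqrt R}B\big)\le\mathbb P(\mathcal G_S^c)+N^{-1+o(1)}+e^{-\sqrt R}\to0.$$
This proves the theorem. ∎

## Appendix B: Proofs of Lemmas for Theorem 1

### A. Proof of Lemma 1

The first three estimates in (4) follow from Gaussian norm concentration and the singular value bounds in [17, Theorem 4.6.1]. The matrix $D$ is the off-diagonal part of
$$(aa^\top-\Delta^2\mathbf 1\mathbf 1^\top)+(\Xi^\top\Xi-(M-1)I).$$
This sum has norm at most $8\Delta N+C\sqrt{MN}\le CN\Delta^2/r(N)$. Deleting the diagonal at most doubles the norm.

Without replacement, (5) is immediate. With replacement, let $k_p$ be the multiplicity of client $p$. Then $\mathbb P(k_p\ge t)\le\binom mtP^{-t}\le1/t!$ for integer $t$, and a union bound gives the first part.

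Next, $\sum_pk_p^2$ equals $m$ plus twice the number of coinciding pairs of draws. The coincidence indicators are pairwise independent. The sum therefore has mean $m(1+q-1/P)$ and variance at most $2m^2/P$. By Chebyshev's inequality, the second part fails with probability $O(1/(P\epsilon_N^2))=O(\log^{-3/2}N)$.

The weighted sum in (6) is an average of $m$ draws from $P$ numbers in $[0,1]$. Hoeffding's inequality, which holds under both sampling schemes [18], bounds the failure probability by $2\exp(-2m\epsilon_N^2)$. ∎

### B. Proof of Lemma 2

Condition on $a$ and the sampling. Reveal $\Xi^\top o_0,\ \Xi\psi^0,\ \Xi^\top o_1,\ \Xi\psi^1,\dots$ in this order. Each query vector is determined by the earlier answers.

We use the Gaussian conditioning rule [12], [13]. Suppose that the left and right queries made so far span $\mathcal L$ and $\mathcal R$. Given the answers, $\Pi_{\mathcal L}^\perp\Xi\Pi_{\mathcal R}^\perp$ is distributed as the same projection of an independent standard Gaussian matrix, and the rest of $\Xi$ is known.

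Let $\Pi_s$ project onto $\mathcal R_s=\operatorname{span}\{\psi^0,\dots,\psi^{s-1}\}$. With auxiliary independent standard Gaussian vectors $\tilde g^s$, set
$$g^s=(I-\Pi_s)\Xi^\top o_s+\Pi_s\tilde g^s.$$
Given the earlier answers and auxiliary vectors, $g^s\sim\mathcal N(0,I_N)$. This proves the independence claims. Also $\Xi^\top o_s-g^s\in\mathcal R_s$, which gives the representation.

The upper bound on $\beta_s$ follows from $\beta_s\le\|v^s\|$, (4) and (7).

For the lower bound, let $d_s=\operatorname{dist}(\psi^s,\mathcal R_s)$. By (2), $n\beta_{s+1}/(1-\rho)$ is the norm of the component of $\Xi\psi^s$ orthogonal to $o_0,\dots,o_s$. Conditionally, this component is a known vector plus $d_s$ times a standard Gaussian vector in dimension $M-s-2$. Shifting a Gaussian vector can only reduce the probability of a centered ball. The norm is therefore at least $d_s\sqrt M/2$, except with probability $e^{-cM}$.

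It remains to bound $d_s$, for which we use the randomness of round $s$. Let $k\in\mathbb R^P$ hold the client multiplicities in that round. Let the $p$th column of $A\in\mathbb R^{N\times P}$ equal $\sqrt{P/N}\,h^s$ on the samples of client $p$ and zero elsewhere. Then $A^\top A=I$ and $\psi^s=\sqrt{N/P}\,Ak$. Hence
$$d_s^2\ge\frac NP\operatorname{dist}^2(k-q\mathbf 1,\mathcal V),\qquad \mathcal V=A^\top\mathcal R_s+\mathbb R\mathbf 1.$$

The subspace $\mathcal V$ is independent of $k$ and has dimension at most $s+1$. Under both sampling schemes,
$$\operatorname{Cov}(k)\preceq qI,\qquad \|k-q\mathbf 1\|^2\ge q(1-q)P.$$
Thus $\mathbb E\|\Pi_{\mathcal V}(k-q\mathbf 1)\|^2\le q(s+1)$. By Markov's inequality, $d_s^2\ge q(1-q)N/2$ except with probability $2(s+1)/((1-q)P)$. These probabilities sum over $s<T$ to $O(T^2/P)=o(1)$. ∎

### C. Proof of Lemma 3

Fix the variables $(a_j,g_j^i,\kappa_j^i)$ of any $k$ samples. Once their labels before round $t$ are specified, the labels in round $t$ are signs of linear functions of $2t+2$ parameters. By Sauer's lemma, they take at most $(k+1)^{2t+2}$ patterns. The condition $|f_j^s|\le L\beta_s$ consists of two such linear inequalities.

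Both classes therefore have at most $(k+1)^{(2s+2)(s+2)}$ patterns, and VC dimension $V\le C(s+1)^3$.

Let $\alpha_j=\kappa_j^sa_j/(n\Delta)$ in the first case and $\alpha_j=\kappa_j^s/n$ in the second. A class of VC dimension $V$ has covering numbers at most $(2/\epsilon)^{CV}$ in $L^2$ of any probability measure [17, Theorem 8.3.18]. We apply this to the measure with weights proportional to $\alpha_j^2$.

The samples in (8) are independent given the sampling. Symmetrization and Dudley's entropy integral, as in the proof of [17, Theorem 8.3.23], then bound the expected supremum by $C\sqrt V\,\mathbb E\|\alpha\|$. Finally, $\mathbb E\|\alpha\|\le C/\sqrt N$ by (5). ∎

### D. Proof of Lemma 4

Drop the index $j$ and put $Y=\sum_{t<s}y_t$. Let $\bar f^t$ be given by (8) with every $u_t$ replaced by zero. It is independent of $a$. It is almost surely an odd function of $(g^0,\dots,g^t)$, so its law is symmetric. It also equals $\beta_tg^t$ plus a function of $g^0,\dots,g^{t-1}$, so its density is at most $1/(2\beta_t)$.

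Let $\mathcal D$ be the event that $|\bar f^t|\le|u_ta|$ for some $t<s$. Outside $\mathcal D$, the two recursions produce the same labels before round $s$, and so $f^s=\bar f^s$. The density bound gives $\mathbb P(\mathcal D\mid a)\le|a|Y/\Delta$. Since $\mathbb Ea^2\le2\Delta^2$,
$$\mathbb P(\mathcal D)\le2Y,\qquad \big|\mathbb E[ah^s]-\mathbb E[a\operatorname{sign}(u_sa+\bar f^s)]\big|\le4\Delta Y.$$
By the symmetry of $\bar f^s$, and since $\mathbb P(a\ge\Delta)=1/2$,
$$\operatorname{sign}(u_s)\,\mathbb E[a\operatorname{sign}(u_sa+\bar f^s)]=\mathbb E\big[|a|;\,|\bar f^s|<|u_sa|\big]\ge\frac\Delta2\,\mathbb P(|\bar f^s|<\beta_sy_s).$$
Write $\bar f^s/\beta_s=g^s+\omega$, where $\omega$ is independent of $g^s$. Then
$$\mathbb P(|g^s+\omega|<y_s)\ge2\min\{y_s,1\}\,\varphi(2L+1)\,\mathbb P(|\omega|\le2L),$$
$$\mathbb P(|\omega|\le2L)\ge\mathbb P(|f^s|\le L\beta_s)-\mathbb P(\mathcal D)-p_L.$$
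Combining these estimates proves the lemma. ∎

### E. Proof of Lemma 5

Condition on a vector $\kappa^s$ satisfying (5). Then $\Omega_j^s/(n-\kappa_j^s)$ is distributed as
$$G=(\theta+\varepsilon)^\top(\theta+\varsigma\varepsilon'),\qquad \varsigma^2=(1+o(1))/N_e,$$
where $\varepsilon,\varepsilon'$ are independent standard Gaussian vectors. Take $t=\Delta^2/(\Delta^2+M/N_e)$, so that $t\Delta^2=R$ and $b:=t^2\varsigma^2=o(1)$. Integrating over $\varepsilon'$ and then over $\varepsilon$ gives
$$\log\mathbb Ee^{-tG}=-\frac M2\log(1-b)+\frac{\Delta^2(t^2-2t+b)}{2(1-b)}=-\frac R2+o(R).$$
Hence
$$\mathbb P(\Omega_j^s\le\delta n\Delta^2)\le\mathbb P(G\le2\delta\Delta^2)\le e^{2\delta R}\,\mathbb Ee^{-tG}.$$
Summing over $j$ proves the lemma. ∎

## Appendix C: Proof of Theorem 2

Take $z=\mathbf 1$ as before, and work on the event (4). Let $\rho_s=(1-\eta)^{Q_2^s}$ and $\rho_*=(1-\eta)^{\bar Q}$. Unrolling (2) gives $w^s=\varrho_sw^0+Xb^s/n$, where $\varrho_s>0$ and
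$$b^0=0,\qquad b^{s+1}=\rho_sb^s+(1-\rho_s)\psi^s.$$
By convexity, $\|b^s\|_1\le n$ and $\mathbb E\|b^s\|^2\le2N$.

Let $\mathcal J=\{j:\kappa_j^0\ge1\}$ and $k=\lfloor\log\Gamma/(2\log(1/\rho_*))\rfloor$. Suppose that the label of some $j\in\mathcal J$ first changes in round $s$. There are two cases.

First, suppose that its owner was drawn in one of the preceding $k+1$ rounds. This is automatic if $s\le k+1$. Then $h_j^0b_j^s\ge\eta\rho_*^k\ge\eta\Gamma^{-1/2}$. Since $h_j^0x_j^\top w^0>0$,
$$0>nh_j^0x_j^\top w^s\ge\tfrac\eta2N\Delta^2\sqrt\Gamma-n\Delta^2-|[Db^s]_j|.$$
As $\|D\|\le CN\Delta^2$, at most $C\|b^s\|^2/\Gamma$ indices satisfy this inequality.

Second, the owner may have been absent in all of these $k+1$ rounds. For each $j$ and $s$, this has probability at most $e^{-q(k+1)}\le\Gamma^{-\gamma}$.

On (4), the expected number of samples in $\mathcal J$ that change label by round $S$ is thus $O(SN\Gamma^{-\gamma})=o(N)$. By Markov's inequality, this number is $o(N)$ w.h.p.

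By the Cauchy–Schwarz inequality and (5),
$$|\mathcal J|\ge\frac{n^2}{\|\kappa^0\|^2}\ge(1-o(1))\frac{qN}{1+q}.$$
Given $w^0$, the labels $h_j^0$ are i.i.d. and independent of $\mathcal J$, with mean $O(|\theta^\top w^0|)$. This mean tends to zero in probability, because $\mathbb E(\theta^\top w^0)^2=\Delta^2/M\to0$. Hence, w.h.p., each sign is carried throughout by at least $(q/(2+2q)-o(1))N\ge qN/4$ samples. ∎

## Appendix D: Proof of Proposition 1

Take $z=\mathbf 1$. Write $x_j=\alpha_jw^0+\theta'+\varepsilon_j'$, where primes denote components orthogonal to $w^0$. Let $h$ be the label vector after the first round. Each $h_j$ is either $\operatorname{sign}(\alpha_j)$ or an initial fair sign.

Since $\mathbb E(\theta^\top w^0)^2=\Delta^2/M$, the sum $\Sigma=\sum_jh_j$ satisfies
$$\mathbb E\Sigma^2\le N+CN^2\Delta^2/M=o(N^{4/3}).$$
Thus $|\Sigma|=o(N^{2/3})$ w.h.p., and $\operatorname{err}(h)=1/2-o(1)$.

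Given $w^0$, $\alpha$ and $h$, the vectors $\tilde\varepsilon_j=h_j\varepsilon_j'$ are independent and standard Gaussian in dimension $M-1$. By Gaussian tail bounds, w.h.p. every $j$ satisfies
$$\begin{aligned}h_jx_j^\top Xh&=h_j\alpha_j\sum_ih_i\alpha_i+(h_j\theta'+\tilde\varepsilon_j)^\top\Big(\Sigma\theta'+\sum_i\tilde\varepsilon_i\Big)\\&\ge\|\tilde\varepsilon_j\|^2-|\Sigma|\Delta^2-C\sqrt{\log N}\big(N+|\Sigma|\Delta+\Delta\sqrt N+\sqrt{MN}\big)\\&\ge M/2.\end{aligned}$$

While the labels equal $h$, equation (3) gives $w^s=\varrho w^0+(1-\varrho)Xh/N$ with $0\le\varrho\le1-\eta$, for every $s\ge1$. Therefore
$$h_jx_j^\top w^s\ge\frac{\eta M}{2N}-C\sqrt{\log N}>0,$$
and by induction no label ever changes. ∎
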